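# On the accuracy of the block maxima fit: PWM estimators and the number log 3/log 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the probability weighted moment (PWM) estimator of the extreme value index γ, computed from block maxima, converges at a polynomial rate. How accurate must the fitted return levels be? We show that the worst-case error is $(\log n)^{-\kappa+o(1)}$. The exponent κ equals 1 for γ > 0, min(1, 2/τ) for γ = 0 and 1/(2τ) for γ < 0, where τ + 1 is the irrationality exponent of log 3/log 2. The other PWM estimators of γ inherit a polynomial rate if γ > 0. If γ ≤ 0 they need not, and we find the exact exponent that takes its place.

The peaks-over-threshold method behaves differently. Its PWM estimator of γ converges at a polynomial rate if and only if the return levels fitted to the block maxima do.

## 1. Introduction

The *block maxima* (BM) method fits an extreme value distribution $G_\gamma$ to the maxima of $k$ blocks of $m$ observations and reads return levels from the fit. A standard way of fitting is by probability weighted moments (PWM) [Hosking, Wallis and Wood (1985)]. The index is then found by equating $(3^\gamma-1)/(2^\gamma-1)$ to a ratio of linear combinations of the ordered maxima. The *peaks-over-threshold* (POT) method uses the $k$ largest observations instead, and has PWM estimators of its own [Hosking and Wallis (1987)].

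Block maxima follow $G_\gamma$ only approximately. Ferreira and de Haan (2015) controlled the discrepancy by a second-order condition. From it they derived asymptotic normality of the PWM estimator of γ, of an explicit variant of this estimator, and of the quantile estimator. Their reasoning runs from the quality of the model to the quality of the estimators.

In practice the reasoning is often reversed. A block size is accepted once the estimates have settled [see Belzile and Davison (2026) for a discussion], and methods are ranked by how well they estimate γ [Bücher and Zhou (2021)]. We ask how far the reversal is valid. *If the PWM estimator of γ converges at a polynomial rate, and otherwise only the domain of attraction condition is assumed, how accurate is the rest of the fit?*

The answer depends on the sign of γ and on how close a power of 3 can be to a power of 2. Let τ + 1 be the irrationality exponent of log 3/log 2. The worst cases are as follows, up to an arbitrarily small change of exponent when γ ≤ 0.

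- For γ > 0, return levels have an error of order $1/\log n$, and the explicit variant converges at a polynomial rate.
- For γ = 0, the two errors are $(\log n)^{-\min(1,2/\tau)}$ and $\exp\{-(\log n)^{2/(2+\tau)}\}$.
- For γ < 0, they are $(\log n)^{-1/(2\tau)}$ and $\exp\{-(\log n)^{1/(1+2\tau)}\}$.

Later work on the BM method has kept to the forward direction: Dombry and Ferreira (2019) treat maximum likelihood under the second-order condition; Bobbia, Dombry and Varron (2021) analyse estimators through a Wasserstein distance to the model; Bücher and Zanger (2023) need only a bias condition on the first three PWMs, but for return levels they assume separately that the model error is negligible. Converse results are known for the Hill estimator [Mason (1982), Segers (2002)] and for the rate of convergence of extremes [Falk and Marohn (1993)]. We know of no earlier bound on the error of the BM fit in terms of the rate of an estimator.

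The proofs borrow from two sources. One is Tauberian theory: the remainder $1/\log$ for Laplace transforms is due to Freud (1951), the example with a quadratic phase is the classical one for showing that it is sharp, and our smoothing kernel is of the kind used by Ganelius (1971); see Korevaar (2004), Chapter VII. The other is the link between Diophantine approximation and the zeros of exponential sums, developed by Lapidus and van Frankenhuijsen (2006) and Flajolet, Roux and Vallée (2010). The latter authors meet the exponent $1/(1+2\tau)$ in the analysis of digital trees. In our problem the transform to be inverted is not explicit and has only an exponential bound a priori. Moreover, the case γ = 0 involves a double zero.

Section 2 states the results for the BM method, and Section 3 compares them with the POT method. Section 4 contains the proofs, apart from a lemma on zeros which is in the Appendix. The observations are i.i.d. throughout.

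## 2. The estimators and their rates

Let $\tilde X_1,\dots,\tilde X_n$ have distribution function $F$, and put $V=(-1/\log F)^{\leftarrow}$. We always assume that $F$ is in the domain of attraction of $G_\gamma$ with $\gamma<1$. That is, for some positive function $a$,
$$\lim_{t\to\infty}\frac{V(tx)-V(t)}{a(t)}=\frac{x^\gamma-1}{\gamma},\qquad x>0 .$$
Formulas are read by continuity at γ = 0.

Fix $\vartheta\in(0,1)$ and take $k=\lfloor n/m\rfloor$ blocks of size $m=\lfloor n^\vartheta\rfloor$. Every large integer occurs as a block size. With $X_{1,k}\le\dots\le X_{k,k}$ the ordered block maxima, let
$$\beta_r=\frac1k\sum_{i=1}^k\frac{(i-1)\cdots(i-r)}{(k-1)\cdots(k-r)}X_{i,k},\qquad r=0,1,2,\dots.$$

For $r\ge2$, the function $\varphi_r(\xi)=((r+1)^\xi-1)/(2^\xi-1)$ has a positive derivative. Define $\hat\gamma^{(r)}$ by
$$\varphi_r(\hat\gamma^{(r)})=\frac{(r+1)\beta_r-\beta_0}{2\beta_1-\beta_0}.$$
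The usual PWM estimator is $\hat\gamma=\hat\gamma^{(2)}$. The explicit variant in Remark 2.2 of Ferreira and de Haan (2015) is $\hat\gamma^*=\hat\gamma^{(3)}$. The estimators of scale and location are
$$\hat a=\frac{\hat\gamma\,(2\beta_1-\beta_0)}{(2^{\hat\gamma}-1)\Gamma(1-\hat\gamma)},\qquad \hat b=\beta_0+\hat a\,\frac{1-\Gamma(1-\hat\gamma)}{\hat\gamma}.$$
All of these exist with probability tending to one.

We speak of a *polynomial rate* when an error is $O_P(n^{-\alpha})$ for some α > 0.

**Condition 2.1.** The estimator $\hat\gamma$ converges to γ at a polynomial rate.

By Lemma 4.1 below, this is a property of $F$ that does not depend on ϑ.

The arithmetic enters through
$$\tau=\limsup_{q\to\infty}\frac{-\log\|q\log3/\log2\|}{\log q},$$
where $q$ runs through the integers and $\|\cdot\|$ is the distance to the nearest integer. Dirichlet's theorem gives τ ≥ 1, and τ = 1 is expected. The bound of Wu and Wang (2014) for linear forms in 1, log 2 and log 3 gives τ < 4.12. Our proofs use only $1\le\tau<\infty$. For γ ≤ 0, put
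$$\zeta=\begin{cases}\tau/2,&\gamma=0,\\ 2\tau,&\gamma<0.\end{cases}$$

### 2.1. Return level estimation

The $e^{-1/x}$-quantile of a block maximum, roughly the $x$-block return level, is $V(mx)$. Fix $L>1$ and measure the error of the fit by
$$D_n=\frac1{a(m)}\sup_{1\le x\le L}\Bigl|\hat b+\hat a\,\frac{x^{\hat\gamma}-1}{\hat\gamma}-V(mx)\Bigr|.$$

**Theorem 2.1.** *Assume Condition 2.1. If γ > 0, then $D_n=O_P(1/\log n)$. If γ ≤ 0, then for every ε > 0,*
$$D_n=O_P\bigl((\log n)^{-\min(1,1/\zeta)+\varepsilon}\bigr).$$

These exponents cannot be improved, even when the estimator has no asymptotic bias. We say that $\hat\gamma^{(r)}$ *behaves as under the model* if it converges at a polynomial rate and, in case γ < 1/2, $\sqrt k(\hat\gamma^{(r)}-\gamma)$ has the same centred normal limit as for $F=G_\gamma$.

**Theorem 2.2.**

1. *For every γ < 1 there is an $F$ for which all $\hat\gamma^{(r)}$ behave as under the model, while $P(D_n\ge c/\log n)\to1$ for some $c>0$.*
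2. *For every γ ≤ 0 there is an $F$ for which $\hat\gamma$ behaves as under the model, while for every ε > 0,*
$$\limsup_{n\to\infty}P\bigl(D_n\ge(\log n)^{-1/\zeta-\varepsilon}\bigr)=1 .$$

**Remark 2.1.** For γ < 0 the best exponent lies between 0.12 and 1/2. The guarantee is therefore weaker than for γ > 0, whatever the value of τ. Finding this exponent numerically is equivalent to the open problem of finding τ. For γ = 0 the best exponent is 1 if and only if τ ≤ 2.

### 2.2. Other estimators of the index

Under the second-order condition, $\hat\gamma$ and $\hat\gamma^*$ are asymptotically normal for the same block sizes. Without it they can differ greatly.

**Theorem 2.3.** *Assume Condition 2.1 and let $r\ge3$. If γ > 0, then $\hat\gamma^{(r)}$ converges at a polynomial rate. If γ ≤ 0, then for every ε > 0,*
$$\hat\gamma^{(r)}-\gamma=O_P\bigl(\exp\{-(\log n)^{1/(1+\zeta)-\varepsilon}\}\bigr).$$
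*This is sharp: the distribution in part 2 of Theorem 2.2 can be chosen so that, for every ε > 0,*
$$\limsup_{n\to\infty}P\bigl(|\hat\gamma^*-\gamma|\ge\exp\{-(\log n)^{1/(1+\zeta)+\varepsilon}\}\bigr)=1 .$$

Thus for γ ≤ 0 the explicit estimator provides an additional check. It removes the dependence on τ.

**Theorem 2.4.** *Let γ < 1. If both $\hat\gamma$ and $\hat\gamma^*$ converge at a polynomial rate, then so does every $\hat\gamma^{(r)}$, and $D_n=O_P(1/\log n)$.*

**Remark 2.2.** By part 1 of Theorem 2.2, no further $\hat\gamma^{(r)}$ improves on this bound. The extremal distributions have rapidly oscillating densities. The theorems describe what the estimators can guarantee, and not what happens for the usual smooth families.

## 3. Comparison between the BM and POT methods

For the same $k$, and with $\tilde X_{i,n}$ the order statistics of the whole sample, let
$$P_n=\frac1k\sum_{i=0}^{k-1}(\tilde X_{n-i,n}-\tilde X_{n-k,n}),\qquad Q_n=\frac1k\sum_{i=0}^{k-1}\frac ik(\tilde X_{n-i,n}-\tilde X_{n-k,n}).$$
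The PWM estimator of the POT method is $\hat\gamma_{\rm POT}=1-(P_n/(2Q_n)-1)^{-1}$.

**Theorem 3.1.** *The estimator $\hat\gamma_{\rm POT}$ converges to γ at a polynomial rate if and only if $D_n$ converges to zero at a polynomial rate. In that case every $\hat\gamma^{(r)}$ converges at a polynomial rate.*

The comparisons of Ferreira and de Haan (2015) and Bücher and Zhou (2021) are made under second-order conditions, where the two methods differ in constants or in the exponent of a polynomial rate. On the whole domain of attraction, Theorems 2.2 and 3.1 show a difference of kind.

- For estimating γ, the BM estimator has a polynomial rate on a strictly larger class of distributions than the POT estimator.
- For judging the fit, it is the POT estimator whose rate tells whether the BM return levels are polynomially accurate.

## 4. Proofs

The letters $c$, $C$ and α denote positive constants that may change from line to line, and $E$ is a standard exponential variable. A block maximum is distributed as $V(m/E)$.

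Replacing $\tilde X_j$ by $\max(\tilde X_j,V(1))$ leaves $V$ unchanged on $[1,\infty)$. With probability tending to one it changes none of the estimators. We therefore assume that $V$ is constant on $(0,1]$.

Let ν be the image under $-\log F$ of Lebesgue measure on $\{x\ge V(1):F(x)<1\}$. It is a measure on $(0,1]$ with $\nu((1/t,1])=V(t)-V(1)$. The function $a$ is regularly varying with index γ. By Potter's bounds [de Haan and Ferreira (2006), Appendix B], for every ε > 0 and all large $t$,
$$V(2^{j+1}t)-V(2^jt)\le Ca(t)2^{\gamma j+\varepsilon|j|},\qquad j\in\mathbb Z. \tag{1}$$
Summing over $j$ gives
$$\int(ts)^be^{-ts}\,d\nu(s)=O(a(t)),\qquad b>\gamma. \tag{2}$$

Define
$$Z(z)=\int s^z\,d\nu(s),\qquad \Lambda(y)=\int_{s>e^{-y}}s^\gamma\,d\nu(s).$$
Then $Z(\gamma+w)=\int e^{-wy}d\Lambda(y)$ and $dV(e^y)=e^{\gamma y}d\Lambda(y)$. For $F=G_\gamma$, the function Λ is linear on $[0,\infty)$. Since $V(2t)-V(t)=t^{\gamma+o(1)}$, the abscissa of convergence of $Z$ is γ.

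Put $\mu(t)=\mathbb EV(t/E)=V(1)+\int(1-e^{-ts})d\nu(s)$. The bias of $\hat\gamma^{(r)}$ is governed by
$$R_r(t)=\mu((r+1)t)-\mu(t)-\varphi_r(\gamma)\{\mu(2t)-\mu(t)\}=\int g_r(ts)\,d\nu(s),$$
where
$$g_r(u)=e^{-u}-e^{-(r+1)u}-\varphi_r(\gamma)(e^{-u}-e^{-2u}).$$
For $\operatorname{Re}u\ge0$ we have $|g_r(u)|+|ug_r'(u)|\le C|u|e^{-\operatorname{Re}u}$. In particular $tR_r'(t)=O(a(t))$, by (2).

With $\Phi_r(z)=(r+1)^z-1-\varphi_r(\gamma)(2^z-1)$,
$$\int_0^\infty g_r(u)u^{-z-1}du=\Gamma(1-z)\frac{\Phi_r(z)}z,\qquad \operatorname{Re}z<1. \tag{3}$$
Hence, by Fubini's theorem,
$$\int_0^\infty R_r(t)t^{-z-1}dt=\Gamma(1-z)\frac{\Phi_r(z)}zZ(z),\qquad \gamma<\operatorname{Re}z<1. \tag{4}$$
The entire function $\Phi_r(z)/z$ has a simple zero at γ, because $\varphi_r'(\gamma)>0$. Note also that $\Phi_3(z)=(2^z-1)(2^z-2^\gamma)$.

Three lemmas precede the proofs of the theorems.

**Lemma 4.1.** *For each $r\ge0$,*
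$$(r+1)\beta_r=\mu((r+1)m)+O_P(a(m)n^{-\alpha}), \tag{5}$$
*and $(\hat\gamma,\hat a/a(m))\to(\gamma,1)$ in probability. For $r\ge2$ there are numbers $\gamma_r(m)$ such that*
$$\hat\gamma^{(r)}=\gamma_r(m)+O_P(n^{-\alpha}),\qquad |\gamma_r(m)-\gamma|\asymp|R_r(m)|/a(m).$$
*The estimator $\hat\gamma^{(r)}$ has a polynomial rate if and only if $R_r(t)=O(t^{\gamma-\delta})$ for some δ > 0. It behaves as under the model if $R_r(m)/a(m)=o(k^{-1/2})$.*

*Proof.* By (1) and dominated convergence, $(V(m/E)-V(m))/a(m)$ tends to $(E^{-\gamma}-1)/\gamma$ in $L^p$ whenever $p\ge1$ and $p\gamma<1$.

The statistic $(r+1)\beta_r$ is the U-statistic of the block maxima with kernel $\max(x_1,\dots,x_{r+1})$, and its mean is $\mu((r+1)m)$. It is thus an average of means of $\lfloor k/(r+1)\rfloor$ i.i.d. variables. Take $p\in(1,2]$ with $p\gamma<1$. The von Bahr–Esseen inequality, $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for independent centred $Y_i$, gives (5) with an error $O_P(a(m)k^{1/p-1})$.

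The estimators are smooth functions of the normalized $\beta_r$, so they are consistent. Define $\gamma_r(m)$ by
$$\varphi_r(\gamma_r(m))=\varphi_r(\gamma)+\frac{R_r(m)}{\mu(2m)-\mu(m)}.$$
Since $\mu(2m)-\mu(m)\asymp a(m)$, both claims about $\gamma_r(m)$ follow. The criterion for a polynomial rate follows from $a(t)=t^{\gamma+o(1)}$, using $tR_r'(t)=O(a(t))$ to pass from integers to real $t$.

Finally, let γ < 1/2. Compare the normalized U-statistic with the one formed from the variables $(E_i^{-\gamma}-1)/\gamma$. Their difference is a U-statistic whose kernel tends to zero in $L^2$, so its variance is $o(1/k)$. By the delta method, $\sqrt k(\hat\gamma^{(r)}-\gamma_r(m))$ has the same limit as under $G_\gamma$. ∎

**Lemma 4.2.** *Let $\psi(y)$ be $(1+y)^{-\delta}$ or $e^{-\delta y}$, with $0<\delta\le1$. Suppose that $\Lambda(y)=\lambda y+\lambda_0+O(\psi(y))$ as $y\to\infty$, with λ > 0. Then $a(t)\sim\lambda t^\gamma$, and both $D_n$ and $\hat\gamma^{(r)}-\gamma$ are $O_P(\psi(\log m)+n^{-\alpha})$.*

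*Proof.* Put $T=\log m$. On $[0,\infty)$ the function ψ decreases and $e^y\psi(y)$ does not decrease, while Λ vanishes on $(-\infty,0]$. Hence, for all real $v$,
$$|\Lambda(T+v)-\lambda(T+v)-\lambda_0|\le C\psi(T)\max(1,e^{-v}).$$
Integration by parts gives, for all $x>0$,
$$\Bigl|\frac{V(mx)-V(m)}{\lambda m^\gamma}-\frac{x^\gamma-1}\gamma\Bigr|\le C\psi(T)(1+x^\gamma+x^{\gamma-1}). \tag{6}$$
In particular $a(t)\sim\lambda t^\gamma$.

Put $x=(r+1)/E$ and take expectations. By (5), $((r+1)\beta_r-V(m))/(\lambda m^\gamma)$ is within $O_P(\psi(T)+n^{-\alpha})$ of its population value under $G_\gamma$. The same bound therefore holds for $\hat\gamma^{(r)}-\gamma$, for $\hat a/(\lambda m^\gamma)-1$ and for $(\hat b-V(m))/(\lambda m^\gamma)$. Together with (6), this bounds $D_n$. ∎

Under Condition 2.1 we distinguish two cases. In *Case I*, either γ > 0 or $\hat\gamma^*$ has a polynomial rate. *Case II* is the remaining one, and there we fix some $\zeta'>\zeta$.

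**Lemma 4.3.** *Assume Condition 2.1. Then $Z$ extends meromorphically across the line $\operatorname{Re}z=\gamma$, and $Z(\gamma+w)=\lambda/w+\lambda_0+O(|w|)$ with λ > 0. Moreover, there is $c_1\in(0,1)$ with the following property.*

*Let η and Ω depend on $T\to\infty$, with $1/T\le\eta\le c_1$, $\Omega\to\infty$ and $\Omega\le c_1T$. In Case II assume also that $\eta\le\Omega^{-\zeta'}$. Then for large $T$ there is $\Omega_1\in[2\Omega,3\Omega]$ such that γ is the only pole of $Z$ in the rectangle*
$$\gamma-\eta\le\operatorname{Re}z\le\gamma+1/T,\qquad|\operatorname{Im}z|\le\Omega_1,$$
*and*
$$|Z(z)|\le CT^4e^{\eta T/4},\qquad z\in\mathcal C. \tag{7}$$
*Here $\mathcal C$ is the line $\operatorname{Re}z=\gamma+1/T$ with the right side of the rectangle replaced by its other three sides.*

*Proof.* Let $r=2$. In Case I with γ ≤ 0, allow $r=3$ as well. By Lemma 4.1, $R_r(t)=O(t^{\gamma-2\delta})$ as $t\to\infty$. We may take $\delta<\min(1,1-\gamma)$, and δ < γ if γ > 0. Also $R_r(t)=O(t)$ as $t\to0$.

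By (4), the function $H_r(z)=\Phi_r(z)Z(z)/z$ extends analytically to $\operatorname{Re}z>\gamma-2\delta$. By Stirling's formula,
$$|H_r(z)|\le Ce^{2|\operatorname{Im}z|},\qquad|\operatorname{Re}z-\gamma|\le\delta.$$

Thus $Z$ is meromorphic, with at most a simple pole at γ. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence [Widder (1941), Chapter II]. So the pole is present, and its residue is positive. On the line $\operatorname{Re}z=\gamma+1/T$ we get $|Z(z)|\le Z(\gamma+1/T)\le CT$.

Apply the three lines theorem to $H_r(z)e^{(z-i\omega)^2}$ in the strip $\gamma-\delta\le\operatorname{Re}z\le\gamma+1/T$. This function is bounded in the strip, by $Ce^{2|\omega|}$ on the left edge and by $CT$ on the right edge. Take $c_1=\delta/24$. For $\gamma-\eta\le\sigma\le\gamma+1/T$ and $|\omega|\le3\Omega$ we obtain
$$|H_r(\sigma+i\omega)|\le CT\exp\{2|\omega|(\eta+1/T)/\delta\}\le CTe^{\eta T/4}.$$

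It remains to divide by $\Phi_r(z)/z$. By part 2 of Lemma A.1, choose $\Omega_1$ so that $|\Phi_2|\ge c$ on the horizontal sides. By part 1, γ is the only pole on $\operatorname{Re}z=\gamma$.

In the rest of the rectangle to the left of this line, one of the functions $\Phi_r$ has no zeros, and it satisfies $|\Phi_r|\ge c\eta^2$ on the left side:

- if γ > 0, this holds for $\Phi_2$ by part 1 of Lemma A.1;
- in Case II, it holds for $\Phi_2$ by part 3;
- in Case I with γ ≤ 0, it holds for $\Phi_3$, because $|2^z|<2^\gamma\le1$.

Since $|z|\le CT$ on the rectangle and $\eta\ge1/T$, (7) follows. ∎

**Proof of Theorem 2.1.** Let $\eta=(\log T)^2/T$. Take $\Omega=c_1T$ in Case I and $\Omega=\min(c_1T,\eta^{-1/\zeta'})$ in Case II. We show that
$$\Lambda(T)=\lambda T+\lambda_0+O(1/\Omega). \tag{8}$$

Consider the even probability density
$$K(u)=C_\Omega\,\Omega\Bigl(\frac{\sin(\Omega u/4)}{\Omega u/4}\Bigr)^4e^{-u^2},$$
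where $C_\Omega\asymp1$. It satisfies $K\ge c\Omega$ on $[-1/\Omega,1/\Omega]$, and $\int|u|K(u)du\le C/\Omega$. The fourth power is the characteristic function of a law on $[-\Omega,\Omega]$. Hence the entire function $\hat K(w)=\int e^{-wu}K(u)du$ satisfies
$$|\hat K(w)|\le C\Omega\exp\{-(|\operatorname{Im}w|-\Omega)_+^2/4\},\qquad|\operatorname{Re}w|\le1 .$$

By Laplace inversion,
$$\int\Lambda(y-u)K(u)\,du=\frac1{2\pi i}\int_{\operatorname{Re}w=1/T}Z(\gamma+w)\hat K(w)e^{wy}\,\frac{dw}w .$$
The same integral without the factor $1/w$ equals $\int K(y-u)\,d\Lambda(u)$.

Move both paths to $\mathcal C-\gamma$. Since $\hat K(0)=1$ and $\hat K'(0)=0$, the residues at zero are $\lambda y+\lambda_0$ and λ. For $T/2\le y\le2T$, (7) bounds the remaining integrals by
$$CT^7e^{\eta T/4}\bigl(e^{-\eta T/2}+e^{-\Omega^2/4}\bigr)=O(1/T).$$
So, uniformly for such $y$,
$$\int\Lambda(y-u)K(u)\,du=\lambda y+\lambda_0+O(1/T),\qquad\int K(y-u)\,d\Lambda(u)\le C. \tag{9}$$

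As Λ is nondecreasing, the second relation gives $\Lambda(y+1/\Omega)-\Lambda(y)\le C/\Omega$. Therefore
$$|\Lambda(T-u)-\Lambda(T)|\le C(|u|+1/\Omega)$$
for $|u|\le T/2$. This also holds for $|u|>T/2$, because $\Lambda(y)\le eZ(\gamma+1/y)\le Cy$ for $y\ge1$. Integrating against $K$ and using the first relation in (9) at $y=T$ proves (8).

The error in (8) is $O(1/T)$ in Case I. In Case II it is $O(T^{-\min(1,1/\zeta)+\varepsilon})$ if $\zeta'$ is close enough to ζ. Lemma 4.2 completes the proof. ∎

**Proof of Theorem 2.2.** Given a continuous function $\ell:[0,\infty)\to[0,2]$, put $V=0$ on $(0,1]$ and
$$V(e^y)=\int_0^ye^{\gamma u}\ell(u)\,du,\qquad y\ge0.$$
Let $F$ be the law of $V(1/E)$. Then $\Lambda'=\ell$. In both examples below $\Lambda(y+u)-\Lambda(y)\to u$ as $y\to\infty$. Hence $F$ is in the domain of attraction of $G_\gamma$, with $a(t)=t^\gamma$.

Suppose that $[y-h,y+h]\subset[\log m,\log(Lm)]$. The second difference of $V(e^{y})$ with step $h$ is $e^{\gamma y}\{\Delta(y,h)+O(h^2)\}$, where
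$$\Delta(y,h)=\int_0^h\{\ell(y+u)-\ell(y-u)\}\,du .$$
The corresponding second difference of the fitted curve is $O_P(m^\gamma h^2)$, by consistency. Hence
$$D_n\ge c|\Delta(y,h)|-O_P(h^2). \tag{10}$$

*Part 1.* Take $\ell(y)=1+\cos(By^2)$ with $B=1/\vartheta$. Then $\Lambda(y)-y$ converges. In
$$R_r(t)=\int_0^\infty g_r(te^{-y})e^{\gamma y}\ell(y)\,dy,$$
extending the integral to the whole line costs $O(e^{-t/2})$. The constant term of ℓ then contributes zero, by (3). With $T=\log t$, the other term contributes
$$t^\gamma\operatorname{Re}\int_{-\infty}^\infty g_r(e^{-v})e^{\gamma v}e^{iB(T+v)^2}dv .$$
By the bound on $g_r$, the path may be moved to $\operatorname{Im}v=1$. There the last factor has modulus $e^{-2B(T+\operatorname{Re}v)}$. Thus $R_r(t)=O(t^{\gamma-2B})$, and by Lemma 4.1 every $\hat\gamma^{(r)}$ behaves as under the model.

For each large $m$ choose $y=\log m+\frac12\log L+o(1)$ with $\sin(By^2)=1$, and put $h=\pi/(2By)$. Then $\ell(y\pm u)=1\mp\sin(2Byu)+O(h^2)$ for $0\le u\le h$. So $\Delta(y,h)\sim-2/(By)$, and (10) gives the claim.

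*Part 2.* By part 4 of Lemma A.1, $\Phi_2$ has zeros $z_j=\gamma-\eta_j+i\omega_j$ with $\omega_j\to\infty$ and $\eta_j=\omega_j^{-\zeta+o(1)}$. Passing to a subsequence, assume that
$$\eta_1\le1,\qquad\eta_{j-1}\ge j^2\eta_j,\qquad\omega_j\ge\max(e^{j^2},4\omega_{j-1}).$$
In particular $100^j=\omega_j^{o(1)}$. Take
$$\ell(y)=1+\sum_{j\ge1}100^{-j}e^{-\eta_jy}\cos(\omega_jy),$$
which tends to 1. Extending the integral to the whole line as before and using (3), we get
$$R_r(t)=\operatorname{Re}\sum_j100^{-j}\,\Gamma(1-z_j)\frac{\Phi_r(z_j)}{z_j}\,t^{z_j}+O(e^{-t/2}). \tag{11}$$
For $r=2$ the sum vanishes, so $\hat\gamma$ behaves as under the model.

Choose $y=1/\eta_j+O(1/\omega_j)$ with $\sin(\omega_jy)=1$. Put $h=\pi/\omega_j$ and $m=\lfloor e^y/\sqrt L\rfloor$. The $j$th term of ℓ contributes $-(4/e+o(1))100^{-j}/\omega_j$ to $\Delta(y,h)$. The later and the earlier terms together contribute at most
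$$\frac{2\pi}{\omega_j}\Bigl(\frac{100^{-j}}{99}+e^{-j^2/2}\Bigr)$$
in absolute value. For large $j$ we therefore have $|\Delta(y,h)|\ge100^{-j}/\omega_j=\omega_j^{-1+o(1)}$, which dominates $h^2$. Since $\log m=\omega_j^{\zeta+o(1)}$, (10) gives the claim along these block sizes. ∎

**Proof of Theorem 2.3.** Inversion of (4) gives
$$R_r(e^T)=\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma+1/T}\Gamma(1-z)\frac{\Phi_r(z)}zZ(z)e^{zT}dz .$$
Apply Lemma 4.3 with $\Omega=\eta T$, taking $\eta=c_1$ in Case I and $\Omega=T^{1/(1+\zeta')}$ in Case II. The zero of $\Phi_r(z)/z$ cancels the pole at γ, so the path can be moved to $\mathcal C$. There $|\Gamma(1-z)\Phi_r(z)/z|\le Ce^{-|\operatorname{Im}z|}$. By (7),
$$e^{-\gamma T}|R_r(e^T)|\le CT^4e^{\Omega/4}(e^{-\Omega}+e^{-2\Omega})\le Ce^{-\Omega/2}. \tag{12}$$
By (8) and Lemma 4.2, $a(t)\sim\lambda t^\gamma$. The upper bounds now follow from Lemma 4.1.

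For sharpness use (11) with $r=3$, and let $A_j$ be the coefficient of $t^{z_j}$. The factorization of $\Phi_3$ gives $c\eta_j^2\le|\Phi_3(z_j)|\le C$. By Stirling's formula, $e^{-2\omega_j}\le|A_j|\le e^{-\omega_j}$ for large $j$.

Choose $T=\omega_j/\eta_j+O(1/\omega_j)$ with $A_je^{i\omega_jT}>0$. In $e^{-\gamma T}R_3(e^T)$, the $j$th term is at least $ce^{-3\omega_j}$. The earlier terms sum to $O(e^{-j^2\omega_j})$ and the later ones to $O(e^{-4\omega_j})$.

Take $m=\lfloor e^T\rfloor$. The effect of rounding is $O(e^{-T})$, and the stochastic error in Lemma 4.1 is $O_P(e^{-cT})$. Both are negligible, because $T/\omega_j\to\infty$. Hence $|\hat\gamma^*-\gamma|\ge ce^{-3\omega_j}$ with probability tending to one along these block sizes. Since $T=\omega_j^{1+\zeta+o(1)}$, the claim follows. ∎

**Proof of Theorem 2.4.** The assumptions place us in Case I. There (8) and (12) hold with $\Omega=c_1T$, for every γ < 1. Apply Lemmas 4.1 and 4.2. ∎

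**Proof of Theorem 3.1.** We show that each of the two properties is equivalent to
$$\Lambda(y)=\lambda y+\lambda_0+O(e^{-\delta y})\quad\text{for some }\lambda,\delta>0\text{ and }\lambda_0\in\mathbb R. \tag{13}$$
By Lemma 4.2, (13) gives a polynomial rate for $D_n$ and for every $\hat\gamma^{(r)}$. Below, $\delta\in(0,1)$ may be decreased from line to line.

*An expansion of the POT statistics.* Write $\tilde X_j=V(1/E_j)$ with i.i.d. standard exponential $E_j$. Let $N(s)=\#\{j:E_j<s\}$, and let $S$ be the $(k+1)$th smallest $E_j$. For $x\ge V(1)$, the number of observations above $x$ is $N(-\log F(x))$. Hence
$$P_n=\int_{s\le S}\frac{N(s)}k\,d\nu(s),\qquad2Q_n=\int_{s\le S}\frac{N(s)(N(s)-1)}{k^2}\,d\nu(s).$$

We have $mS=1+O_P(n^{-\alpha})$. Take $\max(\gamma,1/2)<b<1$. Since $\mathbb E|N(s)-\mathbb EN(s)|\le\min(\sqrt{ns},2ns)$,
$$\mathbb E|N(s)/k-ms|\le C(k^{b-1}+1/m)(ms)^b,\qquad s\le2/m.$$
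By (2), $\int_{s\le S}|N(s)/k-s/S|\,d\nu(s)=O_P(a(m)n^{-\alpha})$. In particular $P_n/a(m)$ is bounded away from zero and infinity in probability.

Put $\theta_0=(1-\gamma)/(2-\gamma)$ and
$$W(u)=\int_{s\le u}\{(s/u)^2-\theta_0s/u\}\,d\nu(s).$$
Both $N(s)/k$ and $s/S$ lie in $[0,1]$ for $s\le S$. It follows that
$$P_n\Bigl(\frac{1-\hat\gamma_{\rm POT}}{2-\hat\gamma_{\rm POT}}-\theta_0\Bigr)=2Q_n-\theta_0P_n=W(S)+O_P(a(m)n^{-\alpha}). \tag{14}$$

The function $W$ vanishes when Λ is linear. So (13) and integration by parts give $W(u)=O(u^{\delta-\gamma})$ as $u\to0$. By (14), $\hat\gamma_{\rm POT}$ then has a polynomial rate.

*A polynomial rate for $\hat\gamma_{\rm POT}$ implies (13).* By (14), for each large $m$ there is a number $u_m$ with $|mu_m-1|\le m^{-\delta}$ and $|W(u_m)|\le m^{\gamma-\delta}$. Since $x^2-\theta_0x\ge0$ for $x\ge\theta_0$, (2) gives the one-sided bound
$$W(u)-W(u')\le C(u'/u-1)\,a(1/u),\qquad\theta_0u'\le u\le u'.$$
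Every small $u$ lies between two of the numbers $u_m$ that are of the form $u(1+O(u^\delta))$. Applying the bound on both sides and decreasing δ, we get $W(u)=O(u^{\delta-\gamma})$.

Let $M(u)=\int_{s\le u}s\,d\nu(s)$ and $J(u)=\int_0^uM(v)\,dv$. Then
$$u^2W(u)=\frac{uM(u)}{2-\gamma}-J(u),$$
so that, almost everywhere,
$$(u^{\gamma-2}J(u))'=(2-\gamma)u^{\gamma-1}W(u)=O(u^{\delta-1}).$$
These two relations give $M(u)=\lambda_1u^{1-\gamma}+O(u^{1-\gamma+\delta})$. Here $\lambda_1>0$, because $M(u)\ge(u/2)\,\nu((u/2,u])=u^{1-\gamma+o(1)}$. Integration by parts in $\Lambda(y)=\int_{s>e^{-y}}s^{\gamma-1}dM(s)$ yields (13).

*A polynomial rate for $D_n$ implies (13).* By consistency there are numbers $\xi_m\to\gamma$, $a_m\sim a(m)$ and $b_m$ such that, uniformly for $1\le x\le L$,
$$V(mx)=b_m+a_m\frac{x^{\xi_m}-1}{\xi_m}+O(a(m)m^{-\delta}). \tag{15}$$
Put $h=(\log L)/4$, $d(y)=V(e^{y+h})-V(e^y)$ and $\xi(y)=\xi_{\lfloor e^y\rfloor}$. Then
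$$\log d(y+u)-\log d(y)=\xi(y)u+O(e^{-\delta y}),\qquad0\le u\le2h.$$

Comparing this at $y$ and at $y+h$ gives $\xi(y+h)-\xi(y)=O(e^{-\delta y})$. By summation, $\xi(y)=\gamma+O(e^{-\delta y})$. A second summation shows that $\log d(y)-\gamma y$ converges at the same rate. Hence $a_m=\lambda m^\gamma(1+O(m^{-\delta}))$ with λ > 0.

Now (15) and integration by parts give $\Lambda(y+u)-\Lambda(y)=\lambda u+O(e^{-\delta y})$ for $0\le u\le h$. This implies (13). ∎

## Appendix: The zeros of the PWM equation

Write $\Phi(z)=\Phi_2(z)=3^z-(1+\theta)2^z+\theta$, where $\theta=\varphi_2(\gamma)-1>0$. Its zero at γ is simple if γ ≠ 0 and double if γ = 0.

**Lemma A.1.**

1. *The only zero of Φ on $\operatorname{Re}z=\gamma$ is γ. If $\sigma=\operatorname{Re}z$ lies strictly between 0 and γ, then $|\Phi(z)|\ge|\Phi(\sigma)|>0$.*
2. *Every closed interval of length $6\pi/\log2$ contains an ω such that $|\Phi(\sigma\pm i\omega)|\ge\theta$ for all real σ.*
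3. *Let γ ≤ 0 and $\zeta'>\zeta$. For large Ω and $0<\eta\le\Omega^{-\zeta'}$,*
$$|\Phi(z)|\ge c\min(\eta^2,|z-\gamma|^2)\quad\text{if }\gamma-\eta\le\operatorname{Re}z\le\gamma\text{ and }|\operatorname{Im}z|\le3\Omega.$$
4. *If γ ≤ 0, then Φ has zeros $\gamma-\eta_j+i\omega_j$ with $\omega_j\to\infty$ and $0<\eta_j=\omega_j^{-\zeta+o(1)}$.*

*Proof.* 1. Since $\Phi(\gamma)=0$,
$$-\operatorname{Re}\{2^{-i\omega}\Phi(\gamma+i\omega)\}=3^\gamma\{1-\cos(\omega\log\tfrac32)\}+\theta\{1-\cos(\omega\log2)\}.$$
Hence
$$|\Phi(\gamma+i\omega)|\ge c\,(|2^{i\omega}-1|^2+|3^{i\omega}-1|^2), \tag{16}$$
which is positive for ω ≠ 0 because log 3/log 2 is irrational. For σ strictly between 0 and γ,
$$|\Phi(z)|\ge(1+\theta)2^\sigma-3^\sigma-\theta=(2^\sigma-1)(\varphi_2(\gamma)-\varphi_2(\sigma))>0.$$

2. The interval contains three consecutive odd multiples ω of $\pi/\log2$, and for these $2^{i\omega}=-1$. As log 3/log 2 = 1.58…, the three points $3^{i\omega}$ cut the unit circle into arcs shorter than π. One of them therefore has nonnegative real part, and then $\operatorname{Re}\Phi(\sigma\pm i\omega)\ge\theta$.

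For the other two parts, let $q$ be an integer and define $\epsilon_q\in(-\pi,\pi]$ by $\epsilon_q\equiv2\pi q\log3/\log2$ modulo 2π. Put $f(w)=3^{-\gamma-w}\Phi(\gamma+w)$. For $z=\gamma+2\pi iq/\log2+w$,
$$3^{-\gamma-w}\Phi(z)=f(w)-(1-e^{i\epsilon_q}). \tag{17}$$
If γ < 0, then $f(w)=f_1w+O(w^2)$. If γ = 0, then $f(w)=f_2w^2+O(w^3)$. The coefficients $f_1$ and $f_2$ are real and nonzero.

3. Suppose that $|\Phi(z)|\le\eta^2$ at a point of the region. Since Φ′ is bounded there, $|\Phi(\gamma+i\operatorname{Im}z)|\le C\eta$. By (16), $z$ has the form used in (17), with
$$|w|+|\epsilon_q|\le C\sqrt\eta,\qquad|q|\le C\Omega.$$
If $q=0$, then $|\Phi(z)|\ge c|z-\gamma|^2$, as required.

If $q\ne0$, then $|\epsilon_q|\ge c\Omega^{-\tau'}$ for any fixed $\tau'>\tau$. For γ < 0 this gives $\Omega^{-2\tau'}\le C\Omega^{-\zeta'}$, which fails for large Ω if we choose $2\tau'<\zeta'$.

For γ = 0, (17) gives
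$$f_2w^2(1+O(|w|))=-i\epsilon_q+O(\epsilon_q^2+\eta^2).$$
If $|\epsilon_q|/\eta^2$ exceeds a large constant, the argument of $w^2$ is close to $\pm\pi/2$, and then $\eta\ge|\operatorname{Re}w|\ge c|\epsilon_q|^{1/2}$. So in any event $|\epsilon_q|\le C\eta^2$. This gives $\Omega^{-\tau'}\le C\Omega^{-2\zeta'}$, which fails for large Ω if we choose $\tau'<2\zeta'$.

4. Take $q\to\infty$ along a sequence with $|\epsilon_q|=q^{-\tau+o(1)}$, and solve $f(w)=1-e^{i\epsilon_q}$ near zero. By (17), each solution gives a zero of Φ with imaginary part of order $q$.

For γ = 0, write $f$ locally as the square of an invertible analytic function. The two solutions are $w=\pm(-i\epsilon_q/f_2)^{1/2}(1+o(1))$. One of them has $-\operatorname{Re}w\asymp|\epsilon_q|^{1/2}=q^{-\zeta+o(1)}$.

For γ < 0, the inverse function theorem gives $w=-i\epsilon_q/f_1+O(\epsilon_q^2)$, so $|\operatorname{Re}w|\le q^{-\zeta+o(1)}$. By part 1, $\operatorname{Re}w<0$. By part 3, $|\operatorname{Re}w|\ge q^{-\zeta-o(1)}$. ∎
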